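# The Optimal Regret of Linear Protocols for Distributed Online Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Proutiere and Shi obtained $O(T^{3/4})$ regret for unconstrained online linear regression over a network. They asked for lower bounds, and suggested that a local step of Vovk's algorithm might do better. Their unconstrained algorithms and the suggested variant are linear in the outcomes and do not depend on the choice of coordinates. We prove that the optimal regret among all protocols with these two properties is $\Theta(T^{1/3})$, on every network and in every fixed dimension $m\ge2$. The lower bound allows unlimited memory, computation and message length, and it separates this class from the known protocols with polylogarithmic regret. On undirected graphs the optimal regret is $n(s^2T)^{1/3}$ up to logarithmic factors, where $n$ is the number of nodes and $s^2$ is the spread constant of the graph. One vector per node and round suffices to attain this. The direct use of Vovk's step can incur regret $e^{\Theta(\sqrt T)}$ on noiseless data.

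## 1 Introduction

In distributed online linear regression, the $n\ge2$ nodes of a strongly connected directed graph $\mathrm G=(\mathrm V,\mathrm E)$ fit one linear model to data that none of them sees in full. In round $t$, node $j$ outputs a predictor $x_j(t)\in\mathbb R^m$. It observes a covariate vector $h_j(t)$ with $\|h_j(t)\|\le1$ and an outcome $z_j(t)$, and sends messages to its out-neighbors. Node $i$ is charged for the data of all nodes:
$$
\mathrm{Regret}(i,T)=\frac12\sum_{t=1}^T\sum_{j=1}^n\Big[(h_j(t)^\top x_i(t)-z_j(t))^2-(h_j(t)^\top y^\star-z_j(t))^2\Big].
$$
Here $y^\star$ is the least-squares solution of minimum norm for the whole data set.

Yuan, Proutiere and Shi [1] alternate local gradient steps with averaging. Started at zero, their method has regret $O\big(T^{3/4}(\|y^\star\|^2+\theta^2)\big)$, where $\theta$ bounds the residuals of $y^\star$. The rate $T^{3/4}$ also appears in the monograph [2]. They ask whether their bounds are order-optimal, how lower bounds would scale with the network, and whether Vovk's algorithm would make a better local step.

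We answer these questions for a class of protocols that contains their unconstrained methods. A node may apply arbitrary linear maps to its outcomes and to the vectors it receives. It may choose these maps using all its past covariates, provided that the choice commutes with orthogonal changes of coordinates. We call such protocols *linear isotropic*. On a single machine this class contains Vovk's algorithm, whose regret is logarithmic.

### 1.1 Contributions

- **Lower bound.** For $m\ge2$, every linear isotropic protocol has worst-case regret $\Omega(n(s^2T)^{1/3})$ at every node (Theorem 1). For guarantees of the form proved in [1], linearity can be weakened to differentiability at the origin (Corollary 1).
- **Matching rate.** A linear isotropic protocol attains $O(n(m^2D^2T)^{1/3})$, where $D$ is the diameter (Theorem 2). The optimal order in $T$ is therefore exactly $T^{1/3}$.
- **Network dependence.** On every undirected graph and for fixed $m$, a protocol that sends one vector per node and round matches the lower bound up to logarithmic factors (Theorem 3). On a path, for example, the bound $n^8T^{3/4}$ of [1] is replaced by the optimal $n^{5/3}T^{1/3}$.
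- **Vovk's step.** Substituting it directly for the gradient step gives worst-case regret $e^{\Theta(\sqrt T)}$ with two nodes and noiseless data (Proposition 1).

### 1.2 Related Work

Logarithmic regret for a single learner is classical [3, 4, 5], and was extended to delayed feedback in [6]. Over networks, Wan et al. [7] give nearly optimal bounds of order $\sqrt T$ for convex losses and $\log T$ for strongly convex losses.

The closest work is that of Qiu, Zhang and Wan [8]. They obtain $O(\log^2T)$ regret for decentralized exp-concave optimization, and for regression with clipped predictions. Their nodes invert matrices built from gossiped gradients or covariances, so their protocols are not linear. Their lower bound is logarithmic in $T$. Theorem 1 shows that leaving the linear isotropic class is necessary for such rates. Within the class, we know of no earlier polynomial lower bound in fixed dimension, and of no upper bound below $\sqrt T$.

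Lower bounds for offline distributed optimization also rest on structural assumptions [9, 10]. They need a dimension that grows with the number of rounds, and the errors of order $t^{-2}$ that they give for smooth losses are summable. Arjevani and Shamir [11] handle fixed dimension by writing the iterates of an oblivious method as polynomials in a parameter of the instance. We borrow this degree-counting idea, with an angle as the parameter. The new ingredient is a distribution of angles and outcomes under which no linear isotropic protocol outperforms the zero predictor.

Our algorithms combine the Newton-type updates of [5], blocking as in [7], and classical polynomial approximations of the inverse. The spread constant is due to Alon, Boppana and Spencer [12]. Lemma 4 follows from the duality studied in [13] and standard Gaussian rounding. Liu and Li [14] showed that diffusion recursive least squares can diverge when $m>1$. Proposition 1 quantifies this on bounded data.

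### 1.3 Notation and Terminology

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $e_1,\dots,e_m$ for the standard basis. For $a\in\mathbb R^n$, let $|a|_2=(\frac1n\sum_ja_j^2)^{1/2}$ and $|a|_\infty=\max_j|a_j|$. For $p\in\{2,\infty\}$, the residual level is
$$
\theta_p=\max_t\big|\big(h_j(t)^\top y^\star-z_j(t)\big)_{j\in\mathrm V}\big|_p .
$$
The quantity used in [1] is $\theta_\infty$, and $\theta_2\le\theta_\infty$.

A function $f\in\mathbb R^{\mathrm V}$ is *Lipschitz* if $|f_j-f_{j'}|\le1$ on every edge. Define
$$
s_p=\max\Big\{\tfrac1n\textstyle\sum_ja_jf_j:\ f\text{ Lipschitz},\ \sum_ja_j=0,\ |a|_p\le1\Big\}.
$$
Then $s_2^2$ is the *spread constant*, the largest variance of a Lipschitz function. Taking the indicator of $\lfloor n/2\rfloor$ nodes gives $s_\infty\ge1/3$. A Lipschitz function has range at most $D$, so
$$
1/3\le s_\infty\le s_2\le D/2 .
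$$

## 2 Limits of Linear Protocols

### 2.1 The Class of Protocols

Nodes know $\mathrm G$, $T$ and their own identities, and hold independent random seeds. A message is a list of vectors in $\mathbb R^m$, of any length fixed in advance. To cover Vovk's algorithm, we let $x_j(t)$ depend on $h_j(t)$. Our own algorithms do not use this freedom.

**Definition 1.** A protocol is *linear* if each vector that node $j$ sends or outputs in round $t$ has the form
$$
\sum_vM_vv+\sum_{t'}c_{t'}z_j(t').
$$
Here $v$ ranges over the vectors received before round $t$, with $t'\le t$ for messages and $t'<t$ for predictors. The coefficients $M_v\in\mathbb R^{m\times m}$ and $c_{t'}\in\mathbb R^m$ are measurable functions of the node's seed and of $h_j(1),\dots,h_j(t)$.

The protocol is *isotropic* if, for every node and every orthogonal $Q$, multiplying the node's covariates by $Q$ changes the joint law of its coefficients $(M,c)$ into that of $(QMQ^\top,Qc)$.

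The class contains DOLR-FIF, DOLR-BF and DOELR of [1], started at zero. For DOLR-BF, note that the two-point estimate for a quadratic loss is exactly $muu^\top$ times the gradient, with $u$ uniform on the sphere. The class also allows momentum, gradient tracking, accelerated gossip, routing on trees, and exact local least-squares or proximal steps.

Let $\mathcal R_p(i,T)$ be the infimum of all $\mathcal R$ such that some linear isotropic protocol guarantees
$$
\mathbb E\,\mathrm{Regret}(i,T)\le\mathcal R\,\big(\|y^\star\|^2+\theta_p^2\big)\qquad\text{for all data.}\tag{1}
$$
Clearly $\mathcal R_\infty\le\mathcal R_2$. By rescaling the outcomes, $\mathcal R_p$ is within a factor of two of the minimax regret of the class on data with $\|y^\star\|\le1$ and $\theta_p\le1$.

### 2.2 Regret Lower Bound

**Theorem 1.** Let $m\ge2$, $p\in\{2,\infty\}$ and $T\ge400D^3$. For every $i\in\mathrm V$,
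$$
\mathcal R_p(i,T)\ge10^{-6}\,n\,(s_p^2T)^{1/3}.
$$

The adversary is oblivious. When $n\ge m$, its data also satisfy the rank condition in [1, Assumption 1].

The idea is to rotate the covariates of each node by an angle proportional to a hidden parameter $\phi$. After $l$ rounds, the influence of an outcome on a predictor contains only frequencies up to $l$ in $\phi$. We make the outcomes oscillate in time at frequency $2\phi$, and draw $\phi$ from a Cauchy distribution. All correlations that a protocol could exploit then cancel exactly. Yet on the event $|\phi|\le1/T$, of probability about $T^{-2/3}$, a fixed predictor gains order $T$.

**Corollary 1.** Consider a deterministic, possibly nonlinear, protocol. Each message and predictor is a function $F(h,z,v)$ of the covariates, outcomes and vectors available to the node. Suppose that each such function satisfies:

1. $F(-h,-z,v)=F(h,z,v)$;
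2. $F(Qh,z,Qv)=QF(h,z,v)$ for all orthogonal $Q$;
3. $F(h,\cdot,\cdot)$ is differentiable at the origin.

If the protocol guarantees (1), then $\mathcal R$ obeys the bound of Theorem 1.

The first condition holds whenever a node uses its data only through its loss functions.

## 3 Optimal Linear Protocols

Both algorithms below split time into blocks of $k$ rounds, the last possibly shorter. In block $b$ all nodes use the same predictor $x_b$. Stack the covariates and outcomes of the block, over all nodes, into a matrix $X_b$ and a vector $z_b$. Set
$$
H_b=X_b^\top X_b,\qquad g_b=X_b^\top(X_bx_b-z_b),\qquad A_b=\lambda I+\tfrac14\sum_{c\le b}H_c .
$$
No node forms $A_b$. Node $j$ holds only $A_{j,b}=\frac\lambda nI+\frac14\sum_{t\le bk}h_j(t)h_j(t)^\top$, and $A_b=\sum_jA_{j,b}$.

A *global sum* adds one vector per node and gives the result to all nodes. It takes $2D$ rounds, using shortest-path trees into and out of a fixed root. One global sum computes $g_b$, or computes $A_bv$ for a commonly known $v$.

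The exponent $1/3$ comes from the following balance. Regularization costs about $\lambda$. Applying $A_b^{-1}$ takes about $\sqrt{T/\lambda}$ rounds, and this delay costs a proportional amount of regret.

### 3.1 Algorithm and Regret Guarantees

Let $L=\lambda+nT$. For $l\ge1$ and $r=\lceil l/3\rceil$, define
$$
q_l(L\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^6,\qquad p_l(a)=\frac{1-q_l(a)}a .
$$
The function $(\sin r\vartheta/\sin\vartheta)^2$ is a polynomial of degree $r-1$ in $\sin^2\vartheta$. Hence $q_l$ is a polynomial of degree at most $l-1$ with $q_l(0)=1$. It follows that $p_l$ is zero or has degree at most $l-2$.

> **Algorithm 1** (block length $k=2D$). In block $b$:
> 1. Every node uses $x_b=-\sum_{c<b}p_{b-c}(A_c)\,g_c$.
> 2. For all $c<b$ in parallel, the network computes $A_c^{\,b-c-1}g_c$ by one global sum.

By the degree bound, Step 1 needs only vectors computed in earlier blocks. The protocol is linear isotropic.

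**Theorem 2.** Let $T\ge500mD$ and $\lambda=60n(m^2D^2T)^{1/3}$. Algorithm 1 satisfies, for all data and all $i\in\mathrm V$,
$$
\mathrm{Regret}(i,T)\le70\,n\,(m^2D^2T)^{1/3}\big(\|y^\star\|^2+\theta_2^2\big).
$$
Consequently $\mathcal R_p(i,T)=\Theta(T^{1/3})$ for every fixed $\mathrm G$, $m\ge2$ and $p\in\{2,\infty\}$.

### 3.2 One Vector per Round

The model of [1] allows each node to send one vector per round. We now meet this constraint and sharpen the dependence on the graph.

Let $\mathrm G$ be undirected. Let $\Lambda$ be the minimum of $\frac1n\sum_ew_e$ over edge weights $w_e\ge0$ such that
$$
\sum_{e=\{j,j'\}}w_e(f_j-f_{j'})^2\ge\sum_j(f_j-f_{\rm avg})^2\qquad\text{for all }f\in\mathbb R^{\mathrm V},\tag{2}
$$
where $f_{\rm avg}=\frac1n\sum_jf_j$. Define the surrogate objective
$$
\Phi_b(x)=\tfrac\lambda2\|x\|^2+\sum_{c\le b}\Big[g_c^\top(x-x_c)+\tfrac18\|X_c(x-x_c)\|^2\Big].
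$$
Its Hessian is $A_b$, and its gradient is a sum of locally computable terms. Lemma 5 constructs an approximate inverse $P_b$ of $A_b$ that the network can apply by exchanging vectors.

> **Algorithm 2** ($x_1=0$). In block $b$:
> 1. Every node uses $x_b$.
> 2. The network computes $v=\nabla\Phi_{b-1}(x_b)$ by a global sum.
> 3. It computes $P_{b-1}v$ and sets $x_{b+1}=x_b-P_{b-1}v$.

**Theorem 3.** Let $\mathrm G$ be undirected, $T\ge2$, $\bar m=m\ln T$ and $T\ge10^4n^3\bar m$. Set $k=\lceil3(\Lambda T/\bar m)^{1/3}\rceil$ and $\lambda=48nk\bar m$. Then Algorithm 2 is linear isotropic and sends at most one vector per node and round. For all data and all $i\in\mathrm V$,
$$
\mathrm{Regret}(i,T)\le96\,n\,(m^2\Lambda T\ln^2T)^{1/3}\big(\|y^\star\|^2+\theta_2^2\big).
$$
Moreover, $s_2^2\le\Lambda\le8s_2^2\ln n$.

This is within a factor $O((m^2\ln n\ln^2T)^{1/3})$ of the lower bound on $\mathcal R_2$, on every undirected graph.

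### 3.3 Communication Complexity vs. Regret Trade-off

For fixed $m\ge2$ and large $T$, we obtain the following orders for both values of $p$.

| Graph | $s_p$ | Bound from [1] | Optimal regret in the class |
|---|---|---|---|
| Complete | $1$ | $nT^{3/4}$ | $nT^{1/3}$ |
| Bounded-degree expander | $1$ | $n^4T^{3/4}$ | $nT^{1/3}$, up to $(\ln n)^{2/3}$ |
| Square grid | $\sqrt n$ | $n^6T^{3/4}$ | $n^{4/3}T^{1/3}$ |
| Path | $n$ | $n^8T^{3/4}$ | $n^{5/3}T^{1/3}$ |

For grids and paths, $s_\infty=\Omega(D)$ follows by taking $f$ to be a coordinate and $a=\pm1$ on the two sides of its median. For expanders, constant weights satisfy (2), and $D=O(\ln n)$.

Thus $O(n)$ well-placed links are almost as good as all $n^2$ links. By Theorem 3, long messages improve on single vectors by at most logarithmic factors.

## 4 Exact Regression with Vovk's Local Step

Take two nodes, $m=2$ and a fixed $\lambda>0$. Let $B_j(t)=\lambda I+\sum_{t'\le t}h_j(t')h_j(t')^\top$. Replacing the gradient step of [1] by a least-squares step gives $x(1)=0$ and
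$$
x(t+1)=\frac12\sum_{j=1}^2\Big[x(t)-B_j(t)^{-1}h_j(t)\big(h_j(t)^\top x(t)-z_j(t)\big)\Big].
$$
Node $j$ predicts with either $x(t)$ or $B_j(t)^{-1}B_j(t-1)x(t)$. For a single node, these two choices are online ridge regression and Vovk's algorithm.

**Proposition 1.** For either choice, the worst-case regret over data with $\theta_\infty=0$ and $\|y^\star\|\le1$ is $e^{\Theta(\sqrt T)}$.

## 5 Conclusions

Within the linear isotropic class, the $T^{3/4}$ bound of [1] can be improved to $T^{1/3}$ and no further. In particular, no choice of local step in this class recovers logarithmic regret. The lower bound concerns this class and its extension in Corollary 1; other protocols can do better [8].

Two questions remain open. Our upper and lower bounds differ by a factor $m^{2/3}$ in the dimension. Theorem 1 also covers the two-point bandit method of [1], while our matching algorithms use full information.

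## Appendix A. Proofs of Theorem 1 and Corollary 1

### A.1 The Instance

Fix $i$ and $p$, and let $(a,f)$ attain $s_p$. Subtract $f_i$ from $f$ and split the result as $f_+-f_-$. One of the pairs $(a,f_+)$ and $(-a,f_-)$ has value at least $s_p/2$. We may therefore assume
$$
f_i=0,\qquad0\le f_j\le D,\qquad s:=\tfrac1n\textstyle\sum_ja_jf_j\in[s_p/2,s_p].
$$
Set $\gamma=(s_p^2T)^{-1/3}$. Since $s_p\ge1/3$ and $T\ge400D^3$, we have $\gamma D\le1/2$. Define
$$
\omega_j=-\frac{\ln(1-\gamma f_j)}{2\gamma},\qquad\delta=\frac{\gamma ns}{2\sum_{j\ne i}(1-\gamma f_j)},\qquad\delta_j=\delta\,\mathbf 1\{j\ne i\}.
$$
The map taking $f_j$ to $\omega_j$ has derivative in $(0,1]$. So $\omega$ is Lipschitz, $\omega_i=0$ and $0\le\omega_j\le D$. The sum in the definition of $\delta$ lies in $[n/4,n]$, whence
$$
\gamma s_p/4\le\delta\le\gamma D\le\tfrac12,\qquad\delta T\ge\tfrac14s_p^{1/3}T^{2/3}\ge8D.\tag{3}
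$$

Identify $\mathrm{span}(e_1,e_2)$ with $\mathbb C$, and write $\iota=\sqrt{-1}$. Draw the following independently:

- $\phi$ from the Cauchy law of scale $\gamma$, so that $\mathbb Ee^{\iota\nu\phi}=e^{-\gamma|\nu|}$;
- $\psi$ uniformly from $[0,2\pi]$;
- uniform signs $\varepsilon_j(t)$ for $j\ne i$.

Put $\varepsilon_i(t)=0$, $\psi_t=\psi+2\phi t$, $\zeta_j(t)=\varepsilon_j(t)+\iota(a_j+\delta_j)$ and $N=\lfloor(T-1)/3\rfloor\ge T/4$. For $t\le N$, the data are
$$
h_j(t)=\tfrac12e^{\iota\phi\omega_j}\big(1+\iota\delta\varepsilon_j(t)\big),\qquad z_j(t)=\mathrm{Re}\big[\zeta_j(t)e^{\iota(\psi_t+\phi\omega_j)}\big].
$$
All later outcomes are zero. Every node has covariate $\delta e_1$ for the next $N$ rounds, and $\delta e_2$ for the $N$ rounds after that. In round $T$, each node $j\le\min(n,m)$ has covariate $\delta e_j$; this gives the rank condition of [1] when $n\ge m$. All remaining covariates are zero.

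Let $S_t=\sum_jz_j(t)h_j(t)$. For $t\le N$, averaging over the signs gives
$$
\mathbb E[\zeta_j(1+\iota\delta\varepsilon_j)]=\iota(a_j+2\delta_j),\qquad\mathbb E[\bar\zeta_j(1+\iota\delta\varepsilon_j)]=-\iota a_j .
$$
As $\sum_ja_j=0$, the sign average of $S_t$ is
$$
\hat S_t=\tfrac\iota4e^{\iota\psi_t}\chi(\phi),\qquad\chi(\phi)=\sum_j(a_j+2\delta_j)e^{2\iota\phi\omega_j}.\tag{4}
$$
By the choice of $\omega$ and $\delta$, for every $\nu\ge0$,
$$
\mathbb E\big[\chi(\phi)e^{\iota\nu\phi}\big]=e^{-\gamma\nu}\sum_j(a_j+2\delta_j)(1-\gamma f_j)=0.\tag{5}
$$

### A.2 Key Lemma

**Lemma 1.** On this instance, every linear isotropic protocol satisfies, for all $t$,
$$
\mathbb E\sum_j\big(h_j(t)^\top x_i(t)-z_j(t)\big)^2\ge\mathbb E\sum_jz_j(t)^2 .
$$

*Proof.* The claim is trivial for $t>N$, so let $t\le N$. Let $R_j$ rotate the plane by $\phi\omega_j$ and fix its orthogonal complement. Up to round $N$, the covariates of node $j$ are the images under $R_j$ of the reference covariates $\frac12(1+\iota\delta\varepsilon_j(t))$.

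Let each node compute its coefficients $(M,c)$ from its reference covariates, and then use $(R_jMR_j^\top,R_jc)$. By isotropy and independence of the seeds, this preserves the joint law of the data and $x_i(t)$. The coefficients $(M,c)$ now depend only on the seeds and signs.

Fix the seeds. There are finitely many sign patterns, so all variables below are bounded. Expanding the square shows that it suffices to prove $\mathbb E[S_t^\top x_i(t)]=0$.

Unrolling the protocol gives
$$
x_i(t)=\sum_j\sum_{t'<t}C_{j,t'}(\phi)\,z_j(t').
$$
Here $C_{j,t'}$ is a finite sum of products
$$
R_{j_r}M_r\,(R_{j_r}^\top R_{j_{r-1}})\,M_{r-1}\cdots M_1\,(R_{j_1}^\top R_{j_0})\,c,
$$
taken along walks $j=j_0,\dots,j_r=i$ with $r\le t-t'$. The leading factor is $R_i=I$. Since $\omega$ is Lipschitz, the entries of each factor in parentheses are linear combinations of functions $e^{\iota\nu\phi}$ with $|\nu|\le1$. Hence:

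- the entries of $C_{j,t'}$ involve only frequencies $|\nu|\le t-t'$;
- $C_{j,t'}=0$ unless $\omega_j\le t-t'$.

The predictor $x_i(t)$ does not depend on the signs of round $t$, so we may replace $S_t$ by $\hat S_t$. Now fix the earlier signs and average over $\psi$:
$$
\mathbb E_\psi\big[e^{\iota\psi_t}z_j(t')\big]=\tfrac12\,\bar\zeta_j(t')\,e^{\iota\phi(2(t-t')-\omega_j)}.
$$
The inner product of $u,v\in\mathbb C$ is $\mathrm{Re}(u\bar v)$. By (4), $\mathbb E_\psi[\hat S_t^\top x_i(t)]$ is therefore the real part of a finite linear combination of terms $\chi(\phi)e^{\iota\nu\phi}$, each with
$$
\nu\ge2(t-t')-\omega_j-(t-t')\ge0 .
$$
Each such term has mean zero by (5). $\square$

### A.3 Proof of the Theorem

Let $A=\sum_{t,j}h_j(t)h_j(t)^\top$ and $S=\sum_tS_t$. The loss of $y^\star$ is smaller than that of the zero predictor by
$$
\Gamma=\max_y\big(S^\top y-\tfrac12y^\top Ay\big)=\tfrac12\|y^\star\|_A^2 .
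$$
Lemma 1 gives $\mathbb E\,\mathrm{Regret}(i,T)\ge\mathbb E\Gamma$.

The plane contains $S$ and is invariant under $A$, so it contains $y^\star$. On the plane, $A\succeq nN\delta^2I$, which gives $\|y^\star\|^2\le2\Gamma/(nN\delta^2)$. Also $|(z_j(t))_j|_p^2\le1+(1+\delta)^2\le4$. Thus $\Gamma$ is bounded and $\theta_p\le2+\|y^\star\|$.

Averaging (1) over the instance now yields $\mathbb E\Gamma\le\mathcal R\big(8+6\,\mathbb E\Gamma/(nN\delta^2)\big)$, so
$$
\mathcal R\ge\min\{\mathbb E\Gamma/16,\ nN\delta^2/12\}.\tag{6}
$$
By (3), $nN\delta^2\ge nT\gamma^2s_p^2/64=n/(64\gamma)$.

It remains to bound $\mathbb E\Gamma$ from below. By (3) we have $\gamma T\ge1$, so
$$
\mathbb P(|\phi|\le1/T)=\tfrac2\pi\arctan\tfrac1{\gamma T}\ge\tfrac1{2\gamma T}.
$$
Fix $\phi$ in this event. Using (3) and $\sum_j|a_j+2\delta_j|\le2n$, we get
$$
|\chi(\phi)|\ge2(n-1)\delta-\frac{4nD}T\ge\frac{n\delta}2,\qquad\Big|\sum_{t\le N}e^{2\iota\phi t}\Big|\ge N\cos\tfrac23\ge\frac N2 .
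$$
So $\sum_{t\le N}\hat S_t$ has modulus at least $nN\delta/16$ and a uniformly distributed argument. By Jensen's inequality,
$$
\mathbb E\big[(e_2^\top S)^2\mid\phi\big]\ge(nN\delta)^2/512 .
$$
For $t\le N$ we have $|e_2^\top h_j(t)|\le\frac12(D/T+\delta)\le\delta$. Hence $e_2^\top Ae_2\le3nN\delta^2$. Since $\Gamma\ge(e_2^\top S)^2/(2e_2^\top Ae_2)$,
$$
\mathbb E\Gamma\ge\frac1{2\gamma T}\cdot\frac{nN}{3072}\ge\frac n{24576\,\gamma}.
$$
Inserting both estimates in (6) gives $\mathcal R\ge10^{-6}n/\gamma$. $\square$

### A.4 Proof of the Corollary

The first two conditions, with $Q=-I$, give $F(h,0,0)=F(-h,0,0)=-F(h,0,0)$. So $F(h,0,0)=0$. The differentials of the local rules at the origin define a linear isotropic protocol.

Multiply all outcomes by $\eta>0$. By the chain rule, the predictors divided by $\eta$ converge, as $\eta\to0$, to those of the linear protocol on the unscaled data. Both $y^\star$ and $\theta_p$ scale by $\eta$. Dividing (1) by $\eta^2$ and taking the limit shows that the linear protocol satisfies (1) with the same $\mathcal R$. $\square$

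## Appendix B. Proof of Theorem 2

Write $d_b=X_b(x_b-y^\star)$, $\xi_b=X_by^\star-z_b$ and $r_b=d_b+\xi_b$. Let $d$ and $r$ be the concatenations over all blocks. Then $g_b=X_b^\top r_b$, $\|\xi_b\|^2\le nk\theta_2^2$ and $H_b\preceq nkI$. Since the losses are quadratic,
$$
\mathrm{Regret}(i,T)=\sum_bg_b^\top(x_b-y^\star)-\tfrac12\|d\|^2.\tag{7}
$$
These facts and Lemma 2 apply to both algorithms.

### B.1 Key Lemmas

If $u$ is smooth and concave on $(0,\infty)$, then $A\mapsto\mathrm{tr}\,u(A)$ is concave on positive definite matrices, with gradient $u'(A)$. Since $A_b-A_{b-1}=H_b/4$, telescoping gives
$$
\sum_b\mathrm{tr}\big(H_bu'(A_b)\big)\le4\big(\mathrm{tr}\,u(A_{\rm last})-m\,u(\lambda)\big).\tag{8}
$$

**Lemma 2.** $\displaystyle\sum_b\|g_b\|^2_{A_b^{-1}}\le\frac{2nk}\lambda\|d\|^2+8nkm\,\theta_2^2\ln(1+nT/\lambda)$.

*Proof.* We have
$$
\|X_b^\top d_b\|^2_{A_b^{-1}}\le\tfrac{nk}\lambda\|d_b\|^2,\qquad\|X_b^\top\xi_b\|^2_{A_b^{-1}}\le\|\xi_b\|^2\,\mathrm{tr}(H_bA_b^{-1}).
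$$
Sum over $b$ and apply (8) with $u=\ln$. $\square$

For Algorithm 1, set $\tau=3\sqrt{L/\lambda}$ and $\eta=2\tau nk/\lambda$. The assumption $T\ge500mD$ gives $\lambda\le nT$, and therefore
$$
nkm\tau\le6nmD\sqrt{2nT/\lambda}\le\lambda/50,\qquad\eta\le1/25.\tag{9}
$$
Let $\rho_l(a)=q_l(a)/a$. Define a block matrix $K$ by $K_{bc}=X_b\,\rho_{b-c}(A_c)X_c^\top$ for $c<b$, and $K_{bc}=0$ otherwise.

**Lemma 3.** Every row sum and column sum of $(\|K_{bc}\|)_{b,c}$ is at most $\eta$. Moreover, $\sum_{b,c}\|K_{bc}\|\le26m\tau$.

*Proof.* Put $\mu_l=\lambda\tau^2/l^2$ and $\beta_l=\min(1,\tau/l)^4$. Comparison with integrals gives
$$
\sum_l\beta_l\le2\tau,\qquad\sum_ll\beta_l\le2\tau^2,\qquad\sum_l\ln(1+\tau^2/l^2)\le\pi\tau .
$$
The spectrum of every $A_c$ lies in $[\lambda,L]$. On this interval $0\le q_l(a)\le\min(1,\mu_l/a)^3$. Hence
$$
0\le\rho_l(a)\le\frac{\beta_l}\lambda,\qquad\rho_l(a)\le2\beta_lF_l(a),\quad\text{where }F_l(a)=\frac1a-\frac1{a+\mu_l}.
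$$
The first inequality gives $\|K_{b,b-l}\|\le nk\beta_l/\lambda$, which proves the claim on rows and columns.

For the total, split $\rho_l(A_{b-l})$ into two square roots and bound operator norms by Frobenius norms:
$$
\|K_{b,b-l}\|\le\tfrac12\mathrm{tr}\big((H_b+H_{b-l})\rho_l(A_{b-l})\big)\le\beta_l\,\mathrm{tr}\big((H_b+H_{b-l})F_l(A_{b-l})\big).
$$
Apply (8) to the negative concave function $u(a)=\ln\frac a{a+\mu_l}$. This gives
$$
\sum_b\mathrm{tr}\big(H_bF_l(A_b)\big)\le4m\ln(1+\tau^2/l^2).
$$
Since $A_{b-l}\preceq A_b$, we also have $F_l(A_{b-l})\preceq F_l(A_b)+A_{b-l}^{-1}-A_b^{-1}$. The extra term telescopes:
$$
\sum_{b>l}\mathrm{tr}\big(H_b(A_{b-l}^{-1}-A_b^{-1})\big)\le nk\sum_{b>l}\mathrm{tr}\big(A_{b-l}^{-1}-A_b^{-1}\big)\le\frac{nklm}\lambda .
$$
Altogether,
$$
\sum_{b,c}\|K_{bc}\|\le\sum_l\beta_l\Big(8m\ln(1+\tau^2/l^2)+\frac{nklm}\lambda\Big)\le(8\pi+\eta)m\tau\le26m\tau.\qquad\square
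$$

### B.2 Proof of the Theorem

Compare $x_b$ with the exact Newton iterate $u_b=-\sum_{c<b}A_c^{-1}g_c$. It satisfies
$$
2g_b^\top(u_b-y^\star)=\|u_b-y^\star\|_{A_b}^2-\|u_{b+1}-y^\star\|_{A_b}^2+\|g_b\|^2_{A_b^{-1}}.
$$
Summing over $b$ gives
$$
\sum_bg_b^\top(u_b-y^\star)\le\tfrac\lambda2\|y^\star\|^2+\tfrac18\sum_b\|X_b(u_b-y^\star)\|^2+\tfrac12\sum_b\|g_b\|^2_{A_b^{-1}}.
$$
Since $1/a-p_l(a)=\rho_l(a)$, we have $X_b(x_b-u_b)=(Kr)_b$ and $X_b(u_b-y^\star)=d_b-(Kr)_b$. By (7),
$$
\mathrm{Regret}(i,T)\le\tfrac\lambda2\|y^\star\|^2+r^\top Kr+\tfrac14\|Kr\|^2+\tfrac12\sum_b\|g_b\|^2_{A_b^{-1}}-\tfrac14\|d\|^2 .
$$

Let $W=\frac12\sum_{b,c}\|K_{bc}\|\,(\|r_b\|^2+\|r_c\|^2)$. Then $r^\top Kr\le W$. The Cauchy–Schwarz inequality and Lemma 3 give $\|Kr\|^2\le2\eta W$. From $\|r_b\|^2\le2\|d_b\|^2+2nk\theta_2^2$ and Lemma 3,
$$
W\le2\eta\|d\|^2+52\,nkm\tau\,\theta_2^2 .
$$
Finally, $\ln(1+nT/\lambda)=2\ln(\tau/3)\le\tau/4$. So Lemma 2 yields
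$$
\tfrac12\sum_b\|g_b\|^2_{A_b^{-1}}\le\eta\|d\|^2+nkm\tau\,\theta_2^2 .
$$
As $\eta\le1/25$, the total coefficient of $\|d\|^2$ is negative. We conclude that
$$
\mathrm{Regret}(i,T)\le\tfrac\lambda2\|y^\star\|^2+55\,nkm\tau\,\theta_2^2 ,
$$
and (9) finishes the proof. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Key Lemmas

**Lemma 4.** $s_2^2\le\Lambda\le8s_2^2\ln n$.

*Proof.* Applying (2) to a Lipschitz function gives the first inequality.

For the second, let $C\succeq0$ satisfy $C\mathbf 1=0$ and $\mathrm{tr}\,C=n$. Draw $f\sim\mathcal N(0,C)$, and let $v_e(C)=\mathbb E(f_j-f_{j'})^2$ for $e=\{j,j'\}$. A standard Gaussian $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$, and there are at most $n^2/2$ edges. The definition of $s_2$ and Jensen's inequality therefore give
$$
1=\mathbb E\,\tfrac1n\sum_jf_j^2\le s_2^2\,\mathbb E\max_e(f_j-f_{j'})^2\le8s_2^2\ln n\cdot\max_ev_e(C).
$$
Each $v_e$ is linear in $C$. By the minimax theorem, there is a probability vector $(\pi_e)$ with $\sum_e\pi_ev_e(C)\ge1/(8s_2^2\ln n)$ for all such $C$. Taking $C$ of rank one shows that $w_e=8ns_2^2(\ln n)\pi_e$ satisfies (2). $\square$

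**Lemma 5.** Suppose $\lambda\le T$, and let $\kappa=50nT\Lambda/\lambda$. There is a symmetric matrix $P_b$ with
$$
\tfrac23A_b^{-1}\preceq P_b\preceq\tfrac43A_b^{-1}.
$$
For a commonly known $v$, all nodes can obtain $P_bv$ within $2\sqrt\kappa+2D$ rounds. The computation is linear isotropic and sends one vector per node and round.

*Proof.* Drop the index $b$. Let $\mathcal L$ be the Laplacian of optimal weights in (2). Define
$$
\mathbf A=\mathrm{diag}(A_1,\dots,A_n)+4T\,\mathcal L\otimes I,\qquad J=\tfrac1n\mathbf 1\otimes I,\qquad P^\circ=J^\top\mathbf A^{-1}J,
$$
where $A_j$ is the local matrix of node $j$. Then
$$
u^\top(P^\circ)^{-1}u=\min\{\mathbf x^\top\mathbf A\mathbf x:\ x_{\rm avg}=u\}.
$$
Choosing all $x_j=u$ shows that this is at most $u^\top Au$. Conversely, $A_j\preceq TI$ gives
$$
\|u\|_{A_j}^2\le\tfrac54\|x_j\|_{A_j}^2+5T\|x_j-u\|^2 .
$$
Summing over $j$ and using (2), we get $u^\top Au\le\frac54\mathbf x^\top\mathbf A\mathbf x$ whenever $x_{\rm avg}=u$. Thus $A^{-1}\preceq P^\circ\preceq\frac54A^{-1}$.

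Next let $\Delta=\mathrm{diag}(T+8T\mathcal L_{jj})\otimes I$, so that $\mathbf A\preceq\Delta$. Since $\Lambda\ge1/9$,
$$
\sum_j(T+8T\mathcal L_{jj})=nT(1+16\Lambda)\le25nT\Lambda .
$$
Put $U=\|x_{\rm avg}\|^2+\sum_j\|x_j-x_{\rm avg}\|^2$. Then $\mathbf x^\top\Delta\mathbf x\le50nT\Lambda\,U$. On the other hand, $A_j\succeq\frac\lambda nI$, (2) and $\lambda\le T$ give $\mathbf x^\top\mathbf A\mathbf x\ge\lambda U$. So the spectrum of $\Delta^{-1}\mathbf A$ lies in $[1/\kappa,1]$.

For every $l\ge1$, Chebyshev approximation [15] provides a polynomial $p$ of degree $l-1$ with
$$
|1-a\,p(a)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^l\qquad\text{on }[1/\kappa,1].
$$
For $l=\lceil2\sqrt\kappa\rceil$, the right side is at most $2e^{-4}<1/20$. Set
$$
P=J^\top p(\Delta^{-1}\mathbf A)\Delta^{-1}J .
$$
This matrix is symmetric and satisfies $\frac{19}{20}P^\circ\preceq P\preceq\frac{21}{20}P^\circ$, which proves the stated bounds. Each multiplication by $\mathbf A$ takes one exchange between neighbors, and $J^\top$ takes one global sum. The only coefficients used are scalars and the local matrices $A_j$. $\square$

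### C.2 Proof of the Theorem

Put $k_0=(\Lambda T/\bar m)^{1/3}$. Lemma 4 gives $1/9\le\Lambda\le2n^3$. The assumption on $T$ then implies
$$
k_0\ge4D,\qquad k\le4k_0,\qquad\lambda\le T,\qquad\kappa\le k_0^2 .
$$
Steps 2 and 3 take at most $4D+2\sqrt\kappa\le k$ rounds, so they fit in one block.

Let $\alpha_b=\|g_b\|_{A_b^{-1}}$ and $\pi_b=\|\nabla\Phi_{b-1}(x_b)\|_{A_{b-1}^{-1}}$, so that $\pi_1=0$. The update gives
$$
\nabla\Phi_b(x_{b+1})=(I-A_{b-1}P_{b-1})\nabla\Phi_{b-1}(x_b)+\tfrac14H_b(x_{b+1}-x_b)+g_b .
$$
We have $\frac14H_b\preceq\frac1{64}A_{b-1}$ and $A_b^{-1}\preceq A_{b-1}^{-1}$. Lemma 5 therefore yields
$$
\pi_{b+1}\le\big(\tfrac13+\tfrac1{48}\big)\pi_b+\alpha_b\le\tfrac12\pi_b+\alpha_b .
$$
Hence $\sum_b\pi_b^2\le4\sum_b\alpha_b^2$.

Let $u_b$ minimize $\Phi_b$. Then $\min\Phi_0=0$, and
$$
\min\Phi_b\ge\min\Phi_{b-1}+g_b^\top(u_b-x_b),\qquad x_b-u_b=A_b^{-1}\big(\nabla\Phi_{b-1}(x_b)+g_b\big).
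$$
It follows that
$$
-\min\Phi_{\rm last}\le\sum_b\alpha_b(\pi_b+\alpha_b)\le3\sum_b\alpha_b^2 .
$$
By (7), the regret equals $\frac\lambda2\|y^\star\|^2-\Phi_{\rm last}(y^\star)-\frac38\|d\|^2$. Apply Lemma 2, with $6nk/\lambda\le3/8$ and $1+nT/\lambda\le T$, to obtain
$$
\mathrm{Regret}(i,T)\le\tfrac\lambda2\|y^\star\|^2+24nk\bar m\,\theta_2^2=24nk\bar m\big(\|y^\star\|^2+\theta_2^2\big).
$$
The theorem follows from $k\le4k_0$. $\square$

## Appendix D. Proof of Proposition 1

Let $e(t)=x(t)-y^\star$ and $E_j(t)=B_j(t)^{-1}h_j(t)h_j(t)^\top$. On noiseless data,
$$
e(t+1)=\big(I-\tfrac12E_1(t)-\tfrac12E_2(t)\big)e(t).
$$
Vovk's predictor at node $j$ is $(I-E_j(t))x(t)$.

*Upper bound.* Convexity of $B\mapsto\mathrm{tr}\,B^{-1}$ and telescoping give $\sum_t\|B_j(t)^{-1}h_j(t)\|^2\le2/\lambda$. Thus $\sum_t\|E_j(t)\|\le\sqrt{2T/\lambda}$, and $\|e(t)\|\le e^{\sqrt{2T/\lambda}}$. Both predictors have regret $e^{O(\sqrt T)}$.

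*Lower bound.* Let $N=\lfloor T/2\rfloor$, $\mu=4\lambda$ and $\beta=\sqrt{\mu/N}$. Take $T$ large enough that $\beta\le1/2$. Put $v=(1,-1)/\sqrt2$ and $y^\star=-v$.

Node 1 has covariate $\frac12(1,0)$ for $N$ rounds, and $\frac12(1,\beta)$ afterwards. Node 2 has the mirror images of these vectors in the line $\mathbb Rv$. All outcomes are noiseless. By symmetry, $e(t)=\epsilon_tv$, where
$$
\epsilon_1=1,\qquad\epsilon_{t+1}=\big(1-v^\top E_1(t)v\big)\epsilon_t .
$$
For $t\le N$ we have $v^\top E_1(t)v=\frac1{2(\mu+t)}$. Since $1-a/2\ge\sqrt{1-a}$ on $[0,1]$,
$$
\epsilon_{N+1}\ge\sqrt{\mu/(\mu+N)}\ge\beta/2 .
$$
Let $\ell=\frac1{\mu+N}+\frac1N\le\frac2N$. For $N<t\le2N$, the Sherman–Morrison formula gives
$$
-v^\top E_1(t)v=\frac{1-\beta}{2(1+(t-N)\ell)}\Big(\frac1{\beta N}-\frac1{\mu+N}\Big)\ge\frac1{24\sqrt{\mu N}} .
$$
Therefore
$$
\epsilon_{2N}\ge\frac\beta2\Big(1+\frac1{24\sqrt{\mu N}}\Big)^{N-1}=e^{\Omega(\sqrt T)}.
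$$
Write $h=h_1(2N)$, and note that $h^\top v\ge1/6$. In round $2N$, the residual of $x(2N)$ at node 1 is $\epsilon_{2N}h^\top v$. The residual of Vovk's predictor is $(1-\ell')\epsilon_{2N}h^\top v-\ell'h^\top y^\star$, where $\ell'=h^\top B_1(2N)^{-1}h\le2/N$. Both are $e^{\Omega(\sqrt T)}$, while $y^\star$ has zero loss. $\square$
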